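# SHORT PROOFS OF THE EFFECTIVENESS AND ROBUSTNESS OF STRUCTURED INCOMPLETE FACTORIZATION FOR SPD MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the main theorems of Xia and Xin on structured incomplete factorization (SIF) of a symmetric positive definite (SPD) matrix $A$. For the one-level preconditioner, built from a rank-$r$ truncated SVD of a scaled off-diagonal block, one identity turns the preconditioning congruence into a similarity. This yields the exact condition number $\frac{1+\sigma_{r+1}}{1-\sigma_{r+1}}$ without computing an eigenvector or inverting a Schur complement. For the $\mathcal L$-level preconditioner with tolerance $\tau$, one matrix inequality yields positive definiteness, accuracy, and eigenvalue clustering under the original condition $(1+\tau)^{\mathcal L}<1+1/\kappa(A)$. In this condition and in the spectral bounds, $\kappa(A)$ may also be replaced by a constant that is no larger and is invariant under diagonal scaling of $A$.

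**Key words.** SPD matrix, structured incomplete factorization, scaling and compression, eigenvalue clustering, semidefinite ordering, multilevel preconditioner

**AMS subject classifications.** 15A23, 65F08, 65F10

## 1. Introduction.

Low-rank approximation of off-diagonal blocks is a common way to obtain inexpensive preconditioners. For an SPD matrix $A$, the difficulty is to show that a coarse approximation stays positive definite and still improves the conditioning. Early results of this kind [4, 5, 8] rely on the orthogonality between what a compression keeps and what it drops.

In the SIF method of Xia and Xin [9], an off-diagonal block is scaled from both sides before it is truncated. Their main results are an exact description of the one-level preconditioned matrix [9, Theorem 2.5] and conditional guarantees for the multilevel version [9, Theorems 3.1 and 3.2]. The one-level proof compares two block Cholesky factorizations and then applies the Sherman–Morrison–Woodbury formula to a Schur complement. The multilevel proofs combine the one-level theory, Weyl's theorem, and estimates involving the exact Cholesky factor of $A$.

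Several later studies are closely related. The complete one-level spectrum is given in [10], and optimal low-rank choices for block $2\times2$ preconditioners are studied in [1]. Variants that are always positive definite appear in [7, 11]. The shortest related arguments known to us are those of Bock and Andersen [3, Theorem 1], who treat truncated positive semidefinite corrections by simultaneous diagonalization, and of Xia [7, Theorems 3.1 and 3.2], who uses an induction on the levels for an enhanced SIF method.

In this paper, we prove the three theorems of [9] with their original hypotheses and constants. The proofs have the following features.

1. The one-level result comes from a single observation: *if $EFF^T=E$ with $F$ nonsingular, then $F^{-1}EF^{-T}=F^{-1}EF$.* The scaled error therefore keeps its eigenvalues under preconditioning.
2. The two multilevel theorems are two readings of one inequality in the semidefinite order. Its proof uses neither the one-level theorem nor any property of the compression other than its accuracy.
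3. The only auxiliary result is a classical lemma, which we prove in two lines.

Remarks 2.1 and 3.1 compare the arguments with those in [3, 7, 9]. The full proofs in [1, 10] were not available for this comparison. We do not revisit the Cholesky factor error estimate in [9, Theorem 2.4], on which none of the three theorems depends.

Section 2 treats the one-level preconditioner, Section 3 treats the multilevel one, and Section 4 concludes. All matrices are real, and we use the following notation.

- $\lambda(X)$ stands for an arbitrary eigenvalue of $X$, and $\kappa(X)$ for its 2-norm condition number.
- For symmetric $X$ and $Y$, we write $X\preceq Y$ if $Y-X$ is positive semidefinite and $X\prec Y$ if it is SPD. The notation $\pm X\preceq Y$ means $-Y\preceq X\preceq Y$.
- For a rectangular matrix $Y$, we set $J(Y)=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$.

## 2. One-level SIF preconditioner and analysis.

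We first recall the construction in [9, Section 2].

### 2.1. Scaling and compression.

Partition the SPD matrix $A$ and factorize its diagonal blocks as
$$A=\begin{pmatrix}A_{11}&A_{21}^T\\A_{21}&A_{22}\end{pmatrix},\qquad A_{11}=L_1L_1^T,\qquad A_{22}=L_2L_2^T,$$
where $L_1,L_2$ are Cholesky factors. Put $W=\operatorname{diag}(L_1,L_2)$ and $C=L_1^{-1}A_{21}^TL_2^{-T}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $C$, continued by zeros.

Split an SVD of $C$ as $C=K+R$, where the kept part $K$ consists of the first $r$ terms and $R$ is the remainder. (In the notation of [9], $K=U_1\Sigma U_2^T$ and $R=\hat U_1\hat\Sigma\hat U_2^T$.) Then
$$K^TR=0,\qquad RK^T=0,\qquad \|K\|_2\le\|C\|_2,\qquad \|R\|_2=\sigma_{r+1}. \tag{2.1}$$
The matrix $A$ and its preconditioner $\tilde A$ are
$$A=W\bigl(I+J(C)\bigr)W^T,\qquad \tilde A=W\bigl(I+J(K)\bigr)W^T. \tag{2.2}$$

We need only the following part of the classical Jordan–Wielandt theorem [6].

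**LEMMA 2.1.** *The largest and smallest eigenvalues of $J(Y)$ are $\|Y\|_2$ and $-\|Y\|_2$.*

*Proof.* Since $J(Y)^2=\operatorname{diag}(YY^T,Y^TY)$, the spectral radius of $J(Y)$ is $\|Y\|_2$. Conjugation by $\operatorname{diag}(I,-I)$ changes $J(Y)$ into $-J(Y)$, so the spectrum is symmetric about $0$. ∎

### 2.2. Robustness.

By (2.2), $I+J(C)$ is SPD. The lemma gives $\|C\|_2<1$, and hence $\|K\|_2<1$. Thus $I+J(K)$ is SPD, and *$\tilde A$ is SPD for every $r$.*

The bound $\|K\|_2<1$ also gives a Cholesky factorization $I-K^TK=DD^T$. The factor of $\tilde A$ analyzed in [9] is
$$\tilde{\mathbf L}=W\begin{pmatrix}I&0\\K^T&D\end{pmatrix}. \tag{2.3}$$
The tolerance in [9] is chosen with $\sigma_{r+1}\le\tau\le\sigma_r$. As $\sigma_r\le\|C\|_2<1$, this is covered by the assumption $\sigma_{r+1}\le\tau<1$, which we make for the rest of this section.

### 2.3. Effectiveness.

The next theorem contains [9, Theorem 2.5].

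**THEOREM 2.2.** *Let $\tilde{\mathbf L}$ be any square matrix with $\tilde{\mathbf L}\tilde{\mathbf L}^T=\tilde A$. Then $M=\tilde{\mathbf L}^{-1}A\tilde{\mathbf L}^{-T}$ is similar to $I+J(R)$, and*
$$\|M-I\|_2=\sigma_{r+1},\qquad |\lambda(M)-1|\le\sigma_{r+1},\qquad \kappa(M)=\frac{1+\sigma_{r+1}}{1-\sigma_{r+1}}\le\frac{1+\tau}{1-\tau}. \tag{2.4}$$
*For the factor (2.3), moreover,*
$$M=\begin{pmatrix}I&\hat C\\\hat C^T&I\end{pmatrix},\qquad \hat C=RD^{-T},\qquad \|\hat C\|_2=\sigma_{r+1}\le\tau. \tag{2.5}$$

*Proof.* Put $F=W^{-1}\tilde{\mathbf L}$ and $E=J(R)$, so that $FF^T=I+J(K)$. By (2.1),
$$EJ(K)=\operatorname{diag}(RK^T,R^TK)=0.$$
Hence $EFF^T=E$, that is, $EF^{-T}=EF$. Therefore
$$M=F^{-1}(FF^T+E)F^{-T}=I+F^{-1}EF^{-T}=I+F^{-1}EF. \tag{2.6}$$
So the symmetric matrix $M$ is similar to $I+E$. By Lemma 2.1, its extreme eigenvalues are $1\pm\sigma_{r+1}$, which gives (2.4).

For the factor (2.3), $K^TR=0$ yields
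$$FJ(\hat C)F^T=\begin{pmatrix}0&R\\R^T&K^TR+R^TK\end{pmatrix}=E.$$
Thus $M-I=J(\hat C)$ by (2.6), and $\|\hat C\|_2=\|M-I\|_2=\sigma_{r+1}$. ∎

In other words, preconditioning removes the kept part $J(K)$ and leaves the spectrum of the dropped part $J(R)$ unchanged. The statement also applies directly to the ULV factor used in the implementation in [9].

**REMARK 2.1.** The orthogonality (2.1) underlies the earlier arguments too. The simplification lies in how it is used.

1. The proof in [9] finds $\hat C$ from a product of four block triangular matrices. It then computes $\|\hat C\|_2$ through an explicit formula for $(I-K^TK)^{-1}$, and only afterwards reaches the spectrum. Here the spectrum comes first, from (2.6), and $\|\hat C\|_2$ is read off from it. The exact factor of $A$, its Schur complement, and the inversion formula all disappear.
2. An argument in the style of [3] would pass through a common eigenbasis of $J(C)$ and $J(K)$, divide corresponding eigenvalues, and transfer the result from $\tilde A^{-1}A$ to $M$. Identity (2.6) replaces these steps by exhibiting the similarity itself.

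## 3. Multilevel SIF preconditioner and analysis.

We now turn to the scheme in [9, Section 3.1].

### 3.1. Multilevel scheme.

Let a binary tree, with its root at level $0$ and its leaves at level $\mathcal L\ge1$, describe a repeated bisection of the indices of $A$. Node $i$ has index set $s_i$ and diagonal block $A_i=A|_{s_i\times s_i}$. Fix a tolerance $\tau\ge0$.

The scheme builds approximations $\tilde A_i=\tilde{\mathbf L}_i\tilde{\mathbf L}_i^T$ from the leaves upward. At a leaf, $\tilde A_i=A_i$. At a node $i$ with children $c_1,c_2$, put
$$W_i=\operatorname{diag}(\tilde{\mathbf L}_{c_1},\tilde{\mathbf L}_{c_2}),\qquad C_i=\tilde{\mathbf L}_{c_1}^{-1}A|_{s_{c_1}\times s_{c_2}}\tilde{\mathbf L}_{c_2}^{-T},$$
and set
$$\tilde A_i=W_i\bigl(I+J(K_i)\bigr)W_i^T,\qquad\text{where}\quad \|C_i-K_i\|_2\le\tau .$$
If $\tilde A_i$ is SPD, it is factorized as $\tilde{\mathbf L}_i\tilde{\mathbf L}_i^T$ with a square factor. Otherwise the scheme breaks down. In [9], $K_i$ is a truncated SVD and $\tilde{\mathbf L}_i$ is a ULV factor, but neither choice matters below. The preconditioner $\tilde A=\tilde{\mathbf L}\tilde{\mathbf L}^T$ is the result at the root.

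Let $B_l$ and $\tilde B_l$ be the block diagonal matrices formed by the $A_i$ and by the $\tilde A_i$, respectively, for the nodes at level $l$. The intermediate approximations of [9] are
$$A^{(l)}=A-B_l+\tilde B_l,\qquad\text{with}\quad A^{(\mathcal L)}=A,\quad A^{(0)}=\tilde A. \tag{3.1}$$

Suppose level $l+1$ has been factorized. Then $A^{(l+1)}-A^{(l)}$ is block diagonal, with blocks $W_iJ(C_i-K_i)W_i^T$ for the nodes $i$ at level $l$. Lemma 2.1 gives $\pm J(C_i-K_i)\preceq\tau I$, and the matrices $W_iW_i^T$ together form $\tilde B_{l+1}$. Hence
$$\pm\bigl(A^{(l+1)}-A^{(l)}\bigr)\preceq\tau\tilde B_{l+1}. \tag{3.2}$$

### 3.2. Robustness, accuracy, and effectiveness.

Set $t_l=(1+\tau)^{\mathcal L-l}-1$. The whole multilevel analysis is contained in the following inequality.

**PROPOSITION 3.1.** *Suppose a symmetric matrix $G$ satisfies $B_l\preceq G$ for $1\le l\le\mathcal L$, and $t_0G\prec A$. Then the scheme does not break down, every $A^{(l)}$ is SPD, and*
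$$\pm\bigl(A-A^{(l)}\bigr)\preceq t_lG,\qquad 0\le l\le\mathcal L. \tag{3.3}$$

*Proof.* Since $G\succeq B_{\mathcal L}\succ0$, inequality (3.3) at level $l$ implies $A^{(l)}\succeq A-t_0G\succ0$. The diagonal blocks $\tilde A_i$ of $A^{(l)}$ can then be factorized, and the scheme continues.

It remains to prove (3.3), which is trivial for $l=\mathcal L$. If it holds at level $l+1$, then (3.1) gives
$$\tilde B_{l+1}=B_{l+1}+\bigl(A^{(l+1)}-A\bigr)\preceq(1+t_{l+1})G.$$
Adding (3.2) to the induction hypothesis, we obtain
$$\pm\bigl(A-A^{(l)}\bigr)\preceq t_{l+1}G+\tau(1+t_{l+1})G=t_lG. \qquad∎$$

Both [9, Theorem 3.1] and [9, Theorem 3.2] follow from one choice of $G$.

**THEOREM 3.2.** *Suppose $(1+\tau)^{\mathcal L}<1+1/\kappa(A)$, or equivalently,*
$$\epsilon=\bigl[(1+\tau)^{\mathcal L}-1\bigr]\kappa(A)<1.$$
*Then the scheme does not break down, every $A^{(l)}$ is SPD, and*
$$\|A-\tilde A\|_2\le\bigl[(1+\tau)^{\mathcal L}-1\bigr]\|A\|_2. \tag{3.4}$$
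*Furthermore, $M=\tilde{\mathbf L}^{-1}A\tilde{\mathbf L}^{-T}$ satisfies*
$$\frac1{1+\epsilon}\le\lambda(M)\le\frac1{1-\epsilon},\qquad \|M-I\|_2\le\frac{\epsilon}{1-\epsilon},\qquad \kappa(M)\le\frac{1+\epsilon}{1-\epsilon}. \tag{3.5}$$

*Proof.* Take $G=\|A\|_2I$. Then $B_l\preceq G$, because $B_l$ consists of principal submatrices of $A$. Also $G\preceq\kappa(A)A$, so $t_0G\preceq\epsilon A\prec A$. Proposition 3.1 applies and gives
$$\pm(A-\tilde A)\preceq t_0G\preceq\epsilon A.$$
The first inequality is (3.4). The outer one says $(1-\epsilon)A\preceq\tilde A\preceq(1+\epsilon)A$, and congruence with $\tilde{\mathbf L}^{-1}$ turns this into
$$(1-\epsilon)M\preceq I\preceq(1+\epsilon)M.$$
These are the eigenvalue bounds in (3.5). The other two bounds follow because $M$ is symmetric. ∎

**REMARK 3.1.** The scalar recurrence for $t_l$ is due to [9], and its analogue with $\tau^2$ appears in [7]. Comparing SPD matrices in the semidefinite order is also standard; see, e.g., [2]. The proofs in [7, 9] apply a one-level theorem to intermediate SPD matrices, accumulate norm errors, and then need a second argument with the exact Cholesky factor of $A$ to reach the eigenvalues. Here the one-level theorem is replaced by (3.2), which is immediate from the construction. Positive definiteness, accuracy, and clustering are then all read off from (3.3).

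**REMARK 3.2.** Another choice of $G$ sharpens the result. Let $\mu$ be the smallest number such that $B_l\preceq\mu A$ for $1\le l\le\mathcal L$. The proof above shows $\mu\le\kappa(A)$. If
$$\epsilon=\bigl[(1+\tau)^{\mathcal L}-1\bigr]\mu<1,$$
the same proof with $G=\mu A$ shows that there is no breakdown, that every $A^{(l)}$ is SPD, and that (3.5) holds with this $\epsilon$. Replacing $A$ by $SAS$, with $S$ diagonal and nonsingular, replaces $B_l$ by $SB_lS$. Such a scaling leaves $\mu$ unchanged, whereas it can make $\kappa(A)$ arbitrarily large.

## 4. Conclusions.

The main theorems of [9] follow from two short computations. For one level, the dropped part of the truncated SVD is annihilated by the kept part, so the preconditioning congruence is a similarity. For several levels, a single induction in the semidefinite order gives robustness, accuracy, and effectiveness under the original smallness condition on $\tau$. The latter argument applies to any compression that meets the tolerance in the 2-norm.
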